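# Variable selection in Gaussian discriminant analysis under arbitrary redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable selection for quadratic discriminant analysis is studied in the model with relevant, redundant and independent predictors. Existing high-dimensional guarantees limit the collinearity of the predictors, although redundancy is a form of collinearity. It is shown that this limitation can be removed. With at most $s$ relevant variables among $Q$, a polynomial-time procedure selects at most $9s$ variables on which ordinary quadratic discriminant analysis has excess logarithmic loss $O(s^2\ln Q/n)$. The bound is uniform over all class means and variance matrices of the relevant variables, all regression coefficients and all residual variances. It is minimax up to the logarithm. Under a gap condition the three roles are recovered exactly. The only assumption on dependence concerns the regression residuals, and it always holds for the spherical and diagonal forms. Without it the selection problem is NP-hard.

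*AMS subject classification:* 62H30

*Keywords:* Variable selection; Redundant variables; Quadratic discriminant analysis; Collinearity; Minimax rate

## 1. Introduction

Quadratic discriminant analysis (QDA) fits one Gaussian distribution to each class and allocates new objects by Bayes' rule. Its number of parameters is quadratic in the number $Q$ of predictors, so variable selection is needed when $Q$ is large. Following Raftery and Dean [20] and Murphy et al. [17], Maugis, Celeux and Martin-Magniette [16] distinguish relevant predictors, redundant predictors explained by a regression on the relevant ones, and independent predictors. They expect this distinction to make QDA effective in high dimension. Their consistency theorem, however, concerns a fixed $Q$ and the global maximizer of a criterion, which their stepwise algorithm need not find.

Later work has produced guarantees for computable procedures. The stepwise methods of Jiang and Liu [13] and Li and Liu [15] are consistent under eigenvalue bounds, provided that the relevant variables can be detected one at a time. Fan et al. [9] rely on estimates of the full precision matrices, and Wang and Wang [22] on an irrepresentability condition. Cai and Zhang [5] obtain a nearly minimax error rate when the class variance matrices have bounded spectra and the discriminant coefficients have bounded norms. Such hypotheses do not cover the model of [16], in which a redundant variable may be an almost exact linear function of the relevant ones.

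Ill-conditioned designs have been studied in sparse linear regression, and the closest earlier result is due to Kelner et al. [14]. For a diagonal plus rank $s$ design variance and $s$ nonzero coefficients, their rescaled Lasso has prediction error of order $s^2\ln Q/n$. They also give evidence that efficient algorithms cannot avoid a sample size quadratic in $s$. Chandrasekaran et al. [6] allow arbitrary designs but require a random support. QDA has about $s^2$ coefficients, and its classes may be nearly degenerate in different directions. One might therefore expect collinearity to raise its cost to $s^4$ observations.

The purpose of this paper is to show that order $s^2\ln Q$ observations suffice, whatever the strength of the redundancy. Up to the logarithm, this is what is needed when the relevant variables are known. No detectability, signal strength or bounded separation condition is used.

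Section 2 presents the model and Section 3 the criterion. The results are stated in Section 4 and the procedure is described in Section 5. Two examples and a discussion follow. The proofs are gathered in Appendices A–E.

## 2. The Gaussian model and the variable roles

The training sample consists of $n$ independent copies of $(X,Z)\in\mathbb R^Q\times\{1,\dots,K\}$, where $P(Z=k)=p_k$ and $X\mid Z=k\sim\mathcal N(\mu_k,\Sigma_k)$ with $\Sigma_k\succ0$.

The *relevant* set $S$ consists of the $j$ for which row $j$ of $(\Sigma_k^{-1},\Sigma_k^{-1}\mu_k)$ depends on $k$. It is the smallest set for which
$$X^{S^c}=a+X^S\beta+e,\qquad e\sim\mathcal N(0,\Omega)\ \text{ independent of }(X^S,Z).\tag{1}$$
The *redundant* set $U$ and the set $R\subseteq S$ of regressors index the nonzero columns and rows of $\beta$. The remaining variables form the *independent* set $W$.

Fix $1\le s\le Q$, $\rho>0$ and $\kappa\ge1$. Let $\mathcal P(s,\rho,\kappa)$ be the collection of models satisfying the following assumptions.

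**(H1)** $p_k\ge\rho$ for all $k$.

**(H2)** $\Omega=G+\Gamma$, where $G\succeq\kappa^{-1}\operatorname{diag}(G)\succ0$, $\Gamma\succeq0$ and $|S|+\operatorname{rank}\Gamma\le s$.

For the spherical and diagonal forms $[LI]$ and $[LB]$ of [16], (H2) holds with $\kappa=1$ and $\Gamma=0$ as soon as $|S|\le s$. It also holds if $|S|\le s$ and the correlation matrix of some class has smallest eigenvalue at least $1/\kappa$. Thus the usual well-conditioned setting is included. The matrix $\Gamma$ allows hidden factors of any strength.

Nothing is assumed about $\beta$, the diagonal of $G$, or the class means and variance matrices of $X^S$. In particular, all fourteen variance forms of [16] are allowed.

Throughout, $c,C,C_0,C_1,\dots$ are positive constants depending only on $(\rho,\kappa)$, and $c,C$ may change from line to line. Fix $L\ge\ln(2Q)$ and put
$$\tau=\sqrt{L/n},\qquad \eta=\sqrt{sL/n}.$$

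## 3. The selection criterion

Let $\Sigma$ be the overall variance matrix of $X$. For a set $A$ of variables, define
$$F(A)=\tfrac12\ln|\Sigma_A|-\tfrac12\sum_kp_k\ln|\Sigma_{k,A}|,\qquad \ell(A)=F(\{1,\dots,Q\})-F(A),$$
with $F(\emptyset)=0$. The empirical version $\hat F$ uses the empirical proportions and variance matrices. The quantity $2n\{\hat F(A\cup\{j\})-\hat F(A)\}$ is the likelihood part of the BIC difference in [16], when $j$ is regressed on all of $A$.

The loss $\ell(A)$ is the Kullback–Leibler cost of declaring the variables outside $A$ irrelevant. It is nonincreasing in $A$ and vanishes exactly when $A\supseteq S$ (Appendix A). Exact recovery will involve the gap
$$\delta=\min\{\ell(A):|A|\le8s,\ S\not\subseteq A\}.$$

## 4. Theoretical properties

The procedure of Section 5 takes the sample and $(s,\rho,\kappa,L)$ as input. It returns a set $\hat A$ for classification and estimates $(\hat S,\hat R,\hat U,\hat W)$ of the roles. It uses polynomially many arithmetic operations and convex programs, all of size polynomial in $n$ and $Q$. The convex programs are regarded as solved exactly.

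### 4.1. Classification

Let $\pi_k(x)=P(Z=k\mid X=x)$. Let $\hat\pi_k(x)$ be the posterior probabilities of ordinary QDA, fitted on the variables $\hat A$ with the same sample. For a new observation, let $\mathcal E$ be the error rate of this classifier minus the Bayes error rate, and let
$$\mathcal K=\mathbb E_X\sum_k\pi_k(X)\ln\frac{\pi_k(X)}{\hat\pi_k(X)}$$
be its excess logarithmic loss.

**Theorem 1.** *Let $n\ge C_0s^2L$. For every model in $\mathcal P(s,\rho,\kappa)$, with probability at least $1-e^{-L}$,*
$$|\hat A|\le9s,\qquad \ell(\hat A)\le C\frac{s^2L}{n},\qquad \mathcal K\le C\frac{s^2L}{n},\qquad \mathcal E\le C\sqrt{\frac{s^2L}{n}}.$$
*Suppose in addition that the two largest posterior probabilities satisfy $P\{\ln(\pi_{(1)}(X)/\pi_{(2)}(X))\le t\}\le mt$ for all $t>0$. Then, on the same event,*
$$\mathcal E\le C(1+m)\frac{s^2L}{n}\ln^2\frac{n}{s^2L}.$$

For a discriminant function with order $s^2$ nonzero coefficients, the last bound gives the rate of [5] without its bounds on the spectra and coefficients.

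The value of $s$ need not be known. Run the procedure for every $s'\le Q$ with $n\ge C_0s'^2L$. Among the completed runs, keep the smallest $s'$ such that
$$\hat F(\hat A_{s'}\cup\hat A_{s''})-\hat F(\hat A_{s'})\le C_5s''^2L/n\quad\text{for every completed run }s''>s'.\tag{2}$$

**Corollary 2.** *If $n\ge C_0s^2L$, the set chosen by (2) satisfies the conclusions of Theorem 1 with probability at least $1-Qe^{-L}$.*

### 4.2. Recovery of the roles

For $i\in S$ and $j\notin S$, let $\varrho_{ij}$ be the partial correlation of $X_i$ and $X_j$ given $X^{S\setminus\{i\}}$, computed from $\Sigma$. It vanishes exactly when $\beta_{ij}=0$.

**Theorem 3.** *On the event of Theorem 1, $\hat S=S$ whenever $\delta\ge CsL/n$. If also every nonzero $\varrho_{ij}^2$ is at least $CsL/n$, then $(\hat S,\hat R,\hat U,\hat W)=(S,R,U,W)$.*

### 4.3. Lower bounds

The general risk bounds of Theorem 1 are optimal up to the logarithmic factor, even without computational constraints.

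**Theorem 4.** *Let $K=2$, $\rho\le1/2$, $s\ge2$ and $n\ge s^2$. For any method, the supremum of $\mathbb E\mathcal E$ over $\mathcal P(s,\rho,1)$ is at least $cs/\sqrt n$, and that of $\mathbb E\mathcal K$ is at least $cs^2/n$. This remains true when $S$ is known.*

The next result shows that the restriction on $\Omega$ cannot simply be dropped. Its proof adapts the set cover reductions for sparse regression [10,18].

**Theorem 5.** *Fix $\gamma\ge1$. Suppose that a randomized algorithm, given $s$ and access to samples, runs in time polynomial in $Q$. Suppose that for every balanced two-class model (1) with $|S|\le s$ it returns, with probability at least $2/3$, a set $A$ with $|A|\le\gamma s$ and $\ell(A)<1/(2Q+4)$. Then $\mathrm{NP}=\mathrm{RP}$.*

## 5. The variable selection procedure

The procedure first finds a small *pivot set* $B$ such that the residuals of the other variables on $B$ are well conditioned on small subsets, in every class. The pivots need not be relevant. A screening step then adds only relevant variables. Finally, $s$ inclusion steps collect the information carried by relevant variables too weak to be identified.

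### 5.1. Notation

Let $\mathcal H_A$ be the space of affine functions of $X^A$, and $\mathcal H$ that of all affine functions of $X$. Write $\langle f,g\rangle=\mathbb E(fg)$ and $\langle f,g\rangle_k=\mathbb E(fg\mid Z=k)$. The corresponding sample averages are $\langle f,g\rangle_n$ and $\langle f,g\rangle_{k,n}$. These also apply to vectors of $\mathbb R^n$, a function being represented by its sample values.

For $j\notin A$, let $\xi_{j|A}\in\mathcal H_{A\cup\{j\}}$ be the least squares residual of $X_j$ on $\mathcal H_A$, computed on the whole sample and scaled so that $\|\xi_{j|A}\|_n=1$. For the current pivot set $B$, write $\xi_j=\xi_{j|B}$. Each $g\in\mathcal H$ has a unique expansion
$$g=g_0+\sum_{j\notin B}v_j(g)\,\xi_j,\qquad g_0\in\mathcal H_B.\tag{3}$$

### 5.2. The pivot set

Put $M=18\sqrt\kappa$.

**Step 1 (scales).** Maximize $\sum_jt_j$ over $t\in[0,\infty)^Q$ and $w_1,\dots,w_Q\in\mathbb R^n$ subject to
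$$\langle w_j,1\rangle_n=0,\quad \|w_j\|_n\le3\sqrt\kappa,\quad \langle w_j,X_j\rangle_n\ge t_j,\quad |\langle w_j,X_i\rangle_n|\le C_1\tau t_i\ \ (i\ne j).\tag{4}$$

**Step 2 (volume).** Let $\operatorname{vol}(B)=|\hat\Sigma_B|^{1/2}/\prod_{j\in B}(2Mt_j)$, with $\operatorname{vol}(\emptyset)=1$. Order the centered vectors $X_j/t_j$ by repeatedly choosing the one farthest from the span of its predecessors. Start from the initial segment with largest $\operatorname{vol}$. Add or delete one variable as long as this at least doubles $\operatorname{vol}$. Call the result $B_1$.

The first $q$ greedily chosen vectors have at least $1/q!$ times the largest volume of any $q$ of the vectors [7]. Hence at most $\log_2n!$ moves are made.

**Step 3 (conditioning).** Minimize $\sum_j(1-M^2d_j/t_j^2)_+$ over $d\in[0,\infty)^Q$ and symmetric matrices $E_1,\dots,E_K$ subject to
$$\hat\Sigma_k+E_k\succeq\kappa^{-1}\operatorname{diag}(d),\qquad |(E_k)_{ij}|\le C_1\tau\sqrt{d_id_j}\quad\text{for all }i,j,k.\tag{5}$$
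This is a semidefinite program. Put $B_2=\{j:M^2d_j<t_j^2/2\}$ and $B=B_1\cup B_2$.

**Step 4 (dual vectors).** A *dual vector* for $j\notin B$ is an $r\in\mathbb R^n$ with
$$\|r\|_n\le C_2,\qquad r\perp_n\mathcal H_B,\qquad |\langle r,\xi_i\rangle_n-\mathbb I_{i=j}|\le C_2\tau\quad(i\notin B).\tag{6}$$
While some $j\notin B$ has no dual vector, add it to $B$ and update the $\xi_i$. At the end, let $r_j$ be the dual vector of smallest norm.

### 5.3. Screening, inclusion and exclusion

For $f\in\mathbb R^n$, put $\hat b_k(f,g)=\langle f,g\rangle_{k,n}-\langle f,g\rangle_n$ and
$$\operatorname{score}(f)=\max_k\ \max\{\hat b_k(f,g):g\in\mathcal H,\ \|g\|_{k,n}\le1,\ \|v(g)\|_1\le\sqrt s\}.$$
The inner maximum is a convex program. Since $g$ may involve unselected variables, the score also detects pure interactions.

**Step 5 (screening).** Put $A_0=B\cup\{j\notin B:\operatorname{score}(r_j)>C_3\eta\}$.

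**Step 6 (inclusion).** Start from $A=A_0$. Add to $A$ a variable $j\notin A$ maximizing $\operatorname{score}(\xi_{j|A})$. Do this $s$ times, or until no variable remains. The result is $\hat A$.

**Step 7 (exclusion and roles).** Put
$$\hat S=\{j\in A_0:\hat F(A_0)-\hat F(A_0\setminus\{j\})>C_4\eta^2\}.$$
Link $i\in\hat S$ to $j\notin\hat S$ if their squared empirical partial correlation given $\hat S\setminus\{i\}$ exceeds $C_4\eta^2$. The linked $i$ form $\hat R$, the linked $j$ form $\hat U$, and $\hat W=(\hat S\cup\hat U)^c$.

A run is abandoned if a step is undefined or if $|A_0|>8s$. The constants are chosen sufficiently large in the order $C_1,\dots,C_5,C_0$.

Several ingredients have precedents. Step 1 is a variant, written as one convex program, of the rescaling of [14]. Step 2 is a volume search as in [11], and a small exceptional set of coordinates is also used in [6]. Step 3 adds unknown weights to the semidefinite bound on sparse eigenvalues of [8]. The vectors (6) are of the kind used to debias the Lasso [12,23].

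## 6. Examples

### 6.1. An interaction with near copies

Take two balanced classes in which $X_1,X_2$ are standard Gaussian, with correlation $1/2$ in one class and $-1/2$ in the other. Let $X_j=X_1+\sigma\varepsilon_j$ for $j>2$, with independent standard Gaussian $\varepsilon_j$. No single variable carries any information on the class. Moreover, the smallest eigenvalue of the correlation matrix of $(X_1,X_3)$ tends to zero with $\sigma$. Theorem 1 nevertheless gives $\mathcal K\le CL/n$, uniformly in $\sigma>0$.

### 6.2. A sparse spike

Take balanced classes $\mathcal N(0,I)$ and $\mathcal N(0,I+\theta uu')$, where $0<\theta\le1$ and $u$ has $s$ nonzero entries equal to $\pm s^{-1/2}$. With $x=|A\cap S|/s$,
$$F(A)=\tfrac12\ln(1+\theta x/2)-\tfrac14\ln(1+\theta x).$$
Thus $\delta\asymp\theta^2/s$, and Theorem 3 recovers $S$ when $n\ge Cs^2L/\theta^2$. Up to the logarithm, this is the conjectured computational threshold of sparse principal component analysis for $s\ll\sqrt Q$ [4].

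## 7. Discussion

Collinearity among the relevant variables, and between them and the redundant variables, costs at most a logarithmic factor in the worst-case risk of QDA. Unrestricted collinearity among the regression residuals makes the selection problem NP-hard. The choice of residual form in [16] therefore has a computational meaning as well as a statistical one.

It remains open whether the logarithmic gap between Theorems 1 and 4 can be narrowed in polynomial time. The bounds count variables, so the rate of [5] is better for well-conditioned models with far fewer than $s^2$ nonzero coefficients. The constants have not been optimized, and no numerical performance is claimed.

## Appendix A. Properties of the criterion

Orthogonality and the projector $P_A$ onto $\mathcal H_A$ refer to $\langle\cdot,\cdot\rangle$. Note that $\|g\|_k\le\rho^{-1/2}\|g\|$.

Let $A\subseteq T$ and $d=|T\setminus A|$. Let $\nu=(\nu_1,\dots,\nu_d)'$ be a basis of $\mathcal H_T$ modulo $\mathcal H_A$. Denote by $m_k$ its class $k$ projection on $\mathcal H_A$, by $V_k$ the class $k$ Gram matrix of $\nu-m_k$, and by $V$ the Gram matrix of $\nu-P_A\nu$. Schur's determinant formula gives
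$$2\{F(T)-F(A)\}=\ln|V|-\sum_kp_k\ln|V_k|.$$
With $\psi(x)=x-1-\ln x\ge0$, it follows that
$$\sum_kp_k\Big\{\sum_i\|m_{k,i}\|_k^2+\operatorname{tr}\psi(V_k)\Big\}=2\{F(T)-F(A)\}+\sum_i\|P_A\nu_i\|^2+\operatorname{tr}\psi(V).\tag{A.1}$$
Hence $2\{F(T)-F(A)\}$ is the minimum of the left-hand side, attained at any orthonormal basis of $\mathcal H_T\ominus\mathcal H_A$. The same algebra applies to $\hat F$.

For such a basis and $T=\{1,\dots,Q\}$, the left-hand side is twice the mean Kullback–Leibler divergence from the law of $X^{A^c}$ given $(X^A,Z)$ to the overall Gaussian linear regression on $X^A$. This proves the claims of Section 3.

Put $b_k(f,g)=\langle f,g\rangle_k-\langle f,g\rangle$. Define operators $\mathcal D_k$ on $\mathcal H$ and a Hilbert seminorm by
$$\langle\mathcal D_kf,g\rangle_k=b_k(f,g),\qquad |f|_*^2=\sum_kp_k\|\mathcal D_kf\|_k^2.$$
The space $\mathcal H_S^\perp$ is spanned by the coordinates of $e$ in (1), so $b_k(f,\cdot)=0$ for $f\in\mathcal H_S^\perp$. Since $b_k$ is symmetric,
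$$|f|_*=0\ \text{ on }\mathcal H_S^\perp,\qquad \mathcal D_kf\in\mathcal H_S,\qquad |b_k(f,g)|\le C|f|_*\|g\|_k.\tag{A.2}$$
Let $\Lambda(A)=\sum_i|\nu_i|_*^2$ for any orthonormal basis $(\nu_i)$ of $\mathcal H_A^\perp$. If $\nu_{j|A}$ is the unit vector along $(I-P_A)X_j$, then
$$\Lambda(A)-\Lambda(A\cup\{j\})=|\nu_{j|A}|_*^2.\tag{A.3}$$

**Lemma 6.** $2\ell(A)\le\Lambda(A)$.

**Proof.** Let $\nu$ be an orthonormal basis of $\mathcal H_A^\perp$. A class $k$ orthonormal basis of $\mathcal H$ consists of one for $\mathcal H_A$ together with $y=V_k^{-1/2}(\nu-m_k)$. For $g\in\mathcal H_A$ we have $b_k(\nu_i,g)=\langle m_{k,i},g\rangle_k$, while the matrix $(b_k(\nu_i,y_j))$ equals $V_k^{1/2}-V_k^{-1/2}$. Therefore
$$\sum_i\|\mathcal D_k\nu_i\|_k^2=\sum_i\|m_{k,i}\|_k^2+\operatorname{tr}(V_k+V_k^{-1}-2I).$$
Conclude by (A.1) and $\psi(x)\le x+x^{-1}-2$. □

## Appendix B. The sample events

Enlarge the probability space so that $e$ is the sum of independent vectors $\varepsilon\sim\mathcal N(0,G)$ and $e_0\sim\mathcal N(0,\Gamma)$, jointly independent of $(X^S,Z)$. For $j\notin S$, put $\sigma_j^2=G_{jj}$ and $\zeta_j=\sigma_j(G^{-1}\varepsilon)_j$. For $j\in S$, set $\varepsilon_j=\zeta_j=0$ and $\sigma_j=0$. By (H2),
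$$\mathbb E\zeta_j=0,\qquad\|\zeta_j\|^2\le\kappa,\qquad\langle\zeta_j,X_i\rangle=\langle\zeta_j,\varepsilon_i\rangle=\sigma_j\mathbb I_{i=j}.\tag{B.1}$$
Let $\tilde\varepsilon_j,\tilde\zeta_j\in\mathbb R^n$ be the residuals of $\varepsilon_j,\zeta_j$ after regression on $(1,X^S,e_0)$ within each class.

**Lemma 7.** *With probability at least $1-e^{-L}$, the following hold for all indices.*

**(E1)** *$|\hat p_k-p_k|\le C\tau$. If $f,g$ lie in the span of $1$ and at most $20s$ of the variables $X_j,\zeta_j$, then*
$$|\langle f,g\rangle_{k,n}-\langle f,g\rangle_k|\le C\eta\|f\|_k\|g\|_k,\qquad|\langle f,g\rangle_n-\langle f,g\rangle|\le C\eta\|f\|\|g\|.$$

**(E2)** *$\|\varepsilon_j\|_n^2\le2\sigma_j^2$, $\|\tilde\zeta_j\|_n^2\le2\kappa$, and*
$$|\langle\tilde\varepsilon_i,\tilde\varepsilon_j\rangle_{k,n}-\mathbb E\varepsilon_i\varepsilon_j|\le C\tau\sigma_i\sigma_j,\qquad|\langle\tilde\zeta_j,X_i\rangle_n-\sigma_j\mathbb I_{i=j}|\le C\tau\sigma_i.$$

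**(E3)** *Let $B$ be any set, $j\notin B$, and $T\supseteq S\cup B\cup\{j\}$ with $|T|\le20s$. If (6) is feasible, let $r$ be its solution of smallest norm and $r^\perp$ the least squares residual of $r$ on $\mathcal H_T$. Then*
$$|\langle r^\perp,g\rangle_{k,n}|\le C\eta\|r\|_n\|g\|_{k,n}\qquad(g\in\mathcal H_T).$$

**Proof.** We use standard concentration inequalities [21]. Hoeffding's inequality controls the proportions, so every class has at least $\rho n/2$ observations.

Each span in (E1) has a class $k$ orthonormal basis made of $1$ and at most $20s$ independent standard Gaussian variables. Given the labels, its empirical Gram matrix is within $C\sqrt{(s+x)/n}$ of the identity in operator norm, with probability at least $1-Ce^{-x}$, for $s+x\le n$. There are at most $(2Q+1)^{20s}$ spans, so $x=CsL$ suffices. The second inequality follows by summing over the classes.

For (E2), condition on the labels, $X^S$ and $e_0$. The regression removes at most $s+1$ degrees of freedom per class. Each within-class sum of products of residuals is therefore distributed as a sum of independent products of Gaussian variables, with at most $s+1$ terms missing. Apply Bernstein's inequality and a union bound, using $s/n\le C\tau$ and $\langle\tilde\zeta_j,X_i\rangle_n=\langle\tilde\zeta_j,\tilde\varepsilon_i\rangle_n$. The bound on $\|\varepsilon_j\|_n$ follows in the same way.

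For (E3), fix $B,j,T$, and set $r=0$ when (6) is infeasible. Condition on the labels and the sample values of $X^T$. As $T\supseteq S$, the other variables are fixed affine functions of $X^T$ plus centered Gaussian errors that are independent and identically distributed over the observations. The conditional law of the data matrix is thus invariant under every orthogonal map $O$ of $\mathbb R^n$ that fixes the sample vectors of $\mathcal H_T$.

Problem (6) does not use the labels, and its solution of smallest norm is unique. Applying $O$ to the data therefore changes $r$ into $Or$. Hence $r^\perp$ is conditionally spherically symmetric in a space of dimension $n-|T|-1\ge n/2$. Its projection on a fixed space of dimension $q$ has relative length at most $C\sqrt{(q+x)/n}$ with probability at least $1-Ce^{-x}$. Apply this to $\{g\,\mathbb I_{Z=k}:g\in\mathcal H_T\}$ with $x=CsL$, and take a union bound over $B,j,T,k$. □

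Appendices C and D work on this event. Since $s\tau=\sqrt s\,\eta\le C_0^{-1/2}$, this quantity is as small as needed. In particular, empirical and population norms agree within a factor $2$ on the spans of (E1).

**Lemma 8.** *Let $A\subseteq T$, $|T|\le20s$ and $d=|T\setminus A|$. Put $J=F(T)-F(A)$ and $\hat J=\hat F(T)-\hat F(A)$. Then $\hat J\le C(J+d\eta^2)$ and $J\le C(\hat J+d\eta^2)$.*

**Proof.** Take an orthonormal basis $\nu$ of $\mathcal H_T\ominus\mathcal H_A$ and insert it in the empirical version of (A.1). We have
$$u'V_ku=\min_{g\in\mathcal H_A}\|u'\nu-g\|_k^2,\qquad \|m_{k,i}\|_k=\sup_{g\in\mathcal H_A\setminus\{0\}}\frac{\langle\nu_i,g\rangle_k}{\|g\|_k}.$$
By (E1), the ordered eigenvalues of $\hat V_k$ are those of $V_k$ times factors $1+O(\eta)$, and $\|\hat m_{k,i}\|_{k,n}\le C(\|m_{k,i}\|_k+\eta)$. For $|\theta|\le1/2$,
$$\psi(x(1+\theta))=\psi(x)+\psi(1+\theta)+\theta(x-1)\le C\{\psi(x)+\theta^2\},$$
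because $|x-1|\le C\{\psi(x)+\sqrt{\psi(x)}\}$. Summing gives the first inequality. Exchanging the empirical and population inner products gives the second. □

## Appendix C. Properties of the pivot set

Call $g$ *simple* if $v(g)$ has at most $s$ nonzero entries. We use Maurey's sampling argument [19]. In (3), keep $g_0$ and replace the sum by the average of $s$ independent draws, each equal to $\|v\|_1\operatorname{sign}(v_i)\xi_i$ with probability $|v_i|/\|v\|_1$. This gives a random simple $g'$ with
$$\mathbb E'g'=g,\qquad\mathbb E'\|g'\|_\bullet^2\le\|g\|_\bullet^2+C\|v(g)\|_1^2/s,\tag{C.1}$$
where $\mathbb E'$ averages over the draws and $\|\cdot\|_\bullet$ is $\|\cdot\|_n$ or $\|\cdot\|_{k,n}$.

**Proposition 9.** *Steps 1–4 return a set $B$ with $|B\cup S|\le8s$. For every class $k$ and every $g\in\mathcal H$ involving at most $20s$ variables,*
$$\|v(g)\|_2\le C\|g\|_k.\tag{C.2}$$

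The proof rests on a counting lemma.

**Lemma 10.** *Suppose that numbers $t_j>M\sigma_j$ and vectors $w_j$, $j\in D$, satisfy (4) for $i,j\in D$. Then $|D|<2s$.*

**Proof.** Otherwise, reduce $D$ to size $2s$. Modulo constants, the variables $X_i-\varepsilon_i$ span a space of dimension at most $s$. Let $\Pi$ be the orthogonal projector of $\mathbb R^D$ onto the set of $u$ for which $\sum_iu_i(X_i-\varepsilon_i)/t_i$ is constant. Then $\operatorname{tr}\Pi\ge s$. The variables $y_j=\sum_i\Pi_{ij}\varepsilon_i/t_i$ satisfy
$$\sum_j\|y_j\|_n^2\le\sum_i\|\varepsilon_i\|_n^2/t_i^2\le4s/M^2.$$
Since $w_j\perp_n1$, each $\varepsilon_i$ can be replaced by $X_i$ in $\langle w_j,y_j\rangle_n$. The columns of $\Pi$ have $\ell_1$ norm at most $\sqrt{2s}$. By (4) and the Cauchy–Schwarz inequality,
$$s-C_1\tau(2s)^{3/2}\le\sum_j\langle w_j,y_j\rangle_n\le3\sqrt{2\kappa s}\;\frac{2\sqrt s}{M}=\frac{\sqrt2}{3}s.$$
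This is impossible for large $C_0$. □

**Proof of Proposition 9.** *Step 1.* By (E2), the choice $t_j=\sigma_j$, $w_j=2\tilde\zeta_j$ satisfies (4). For $j\in S$, replace $w_j$ by a sufficiently small positive multiple of $\xi_{j|S\setminus\{j\}}$ and $t_j$ by $\langle w_j,X_j\rangle_n>0$. This preserves (4), because $\sigma_i>0$ outside $S$.

The set of feasible $t$ is compact. It is also closed under coordinatewise maxima: for each $j$, keep the $w_j$ belonging to the larger $t_j$. The maximizer therefore dominates every feasible point, so $t_j\ge\sigma_j$ and $t_j>0$ for all $j$. By Lemma 10, the set
$$D^\star=\{j:t_j>M\sigma_j\}\supseteq S$$
has fewer than $2s$ elements.

*Step 2.* Let $\operatorname{res}(j|A)$ be the empirical distance from $X_j$ to $\mathcal H_A$. Adding $j$ to $A$ multiplies $\operatorname{vol}$ by $\operatorname{res}(j|A)/(2Mt_j)$. At termination,
$$\operatorname{res}(j|B_1)<4Mt_j\ \ (j\notin B_1),\qquad\operatorname{res}(j|B_1\setminus\{j\})>Mt_j\ \ (j\in B_1).\tag{C.3}$$
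Apply Lemma 10 with the numbers $\operatorname{res}(j|B_1\setminus\{j\})$ and the vectors $\xi_{j|B_1\setminus\{j\}}$. It gives $|B_1|<2s$.

*Step 3.* Extend $G$ by zeros on $S$, and let $\tilde G_k=(\langle\tilde\varepsilon_i,\tilde\varepsilon_j\rangle_{k,n})_{i,j}$. The within-class residual of $X_j$ on $(1,X^S,e_0)$ is $\tilde\varepsilon_j$, so $\hat\Sigma_k\succeq\tilde G_k$. By (H2) and (E2), $d_j=\sigma_j^2$ and $E_k=G-\tilde G_k$ satisfy (5). Their objective value is at most $|D^\star|$, whence $|B_2|\le2|D^\star|<4s$.

If $g=u_0+\sum_ju_jX_j$ involves at most $20s$ variables, (5) gives
$$\|g\|_{k,n}^2\ge u'\hat\Sigma_ku\ge(\kappa^{-1}-20C_1s\tau)\sum_jd_ju_j^2\ge\frac1{2\kappa}\sum_jd_ju_j^2.$$
For $B\supseteq B_1\cup B_2$ and $j\notin B$, we have $v_j(g)=u_j\operatorname{res}(j|B)$ and $\operatorname{res}(j|B)\le4Mt_j\le C\sqrt{d_j}$. Together with (E1), this proves (C.2).

*Step 4.* We show by induction that only members of $D^\star$ are added. Suppose $B_1\cup B_2\subseteq B\subseteq B_1\cup B_2\cup D^\star$, and let $j\notin B\cup D^\star$. By (C.3), $\operatorname{res}(j|B)\le4M^2\sigma_j$. By (B.1), the variable $\zeta=\operatorname{res}(j|B)\,\zeta_j/\sigma_j$ satisfies $\|\zeta\|\le C$ and $\langle\zeta,g\rangle=v_j(g)$ on $\mathcal H$.

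Put $\varphi(g)=\langle\zeta,g\rangle_n-v_j(g)$. For simple $g$, (E1) gives $|\varphi(g)|\le C\eta\|g\|_n$. By (C.1),
$$|\varphi(g)|\le C\eta\|g\|_n+C\tau\|v(g)\|_1\qquad\text{for all }g\in\mathcal H.$$
The Hahn–Banach theorem, applied to the pair formed by the sample vector of $g$ and $v(g)$, yields
$$\varphi(g)=\langle r',g\rangle_n+\lambda'v(g),\qquad\|r'\|_n\le C\eta,\quad\|\lambda\|_\infty\le C\tau.$$
Then $\zeta-r'$ satisfies (6) for large $C_2$, so $j$ is not added. Finally $B\cup S\subseteq B_1\cup B_2\cup D^\star$, which has at most $8s$ elements. □

## Appendix D. Proofs of the upper bounds

### D.1. The score

**Lemma 11.** *Let $f\in\mathbb R^n$ and $h\in\mathcal H$. Suppose that $|\hat b_k(f,g)-b_k(h,g)|\le\alpha\|g\|_k$ for all $k$ and all simple $g$. Then*
$$c|h|_*-C\alpha\le\operatorname{score}(f)\le C(|h|_*+\alpha).$$

**Proof.** If $g$ is feasible in the definition of the score, then (C.1), (A.2) and (E1) give
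$$\hat b_k(f,g)=\mathbb E'\hat b_k(f,g')\le(C|h|_*+\alpha)\,\mathbb E'\|g'\|_k\le C(|h|_*+\alpha).$$
For the lower bound, assume $|h|_*>0$ and choose $k$ with $\|\mathcal D_kh\|_k\ge|h|_*$. The function $g=\mathcal D_kh/\|\mathcal D_kh\|_k$ lies in $\mathcal H_S$, so it is simple and $\hat b_k(f,g)\ge|h|_*-\alpha$. By (C.2) and (E1), $g/C$ is feasible. □

### D.2. Screening

Put $T_0=B\cup S$. For $j\notin B$ and $T\supseteq T_0$, define $h_j^T\in\mathcal H_T$ by
$$\langle h_j^T,g\rangle=v_j(g)\qquad(g\in\mathcal H_T),$$
and write $h_j=h_j^{T_0}$. Then $h_j=0$ for $j\notin S$. Also $h_j^T-h_j\perp\mathcal H_S$, so that
$$b_k(h_j^T,\cdot)=b_k(h_j,\cdot),\qquad|h_j^T|_*=|h_j|_*.\tag{D.1}$$

**Proposition 12.** *We have $A_0\subseteq T_0$, and $|h_j|_*\le C\eta$ for every $j\in S\setminus A_0$.*

**Proof.** Fix $j\notin B$. Let $T$ consist of $T_0$, $j$ and at most $s$ further variables. For $g\in\mathcal H_T$, the vector $v(g)$ has at most $2s+1$ nonzero entries. By (6) and (C.2), for every $k$,
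$$|\langle r_j,g\rangle_n-\langle h_j^T,g\rangle|\le C_2\tau\|v(g)\|_1\le C\eta\|g\|_k.\tag{D.2}$$
Let $f\in\mathcal H_T$ be the least squares fit of $r_j$, so that $\|f\|\le2C_2$. By (D.2) and (E1), $|\langle f-h_j^T,g\rangle|\le C\eta\|g\|$ on $\mathcal H_T$. Hence $\|f-h_j^T\|\le C\eta$. Using (E3) and then (E1),
$$\langle r_j,g\rangle_{k,n}=\langle f,g\rangle_{k,n}+O(\eta\|g\|_k)=\langle h_j^T,g\rangle_k+O(\eta\|g\|_k).$$
Combining this with (D.2) and (D.1) gives $|\hat b_k(r_j,g)-b_k(h_j,g)|\le C\eta\|g\|_k$.

Every simple $g$ lies in some such $\mathcal H_T$, so Lemma 11 applies with $\alpha=C\eta$. For $j\notin S$ it gives $\operatorname{score}(r_j)\le C_3\eta$ when $C_3$ is large. For $j\in S\setminus A_0$ it gives $|h_j|_*\le C\eta$. □

### D.3. Inclusion

**Proposition 13.** $\Lambda(\hat A)\le Cs\eta^2$.

**Proof.** Let $A$ be a set visited in Step 6, so that $A_0\subseteq A$ and $|A|\le9s$. If $A$ contains all variables, then $\Lambda(A)=0$. Otherwise put $a=\max_{j\notin A}|\nu_{j|A}|_*$.

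*A useful variable exists.* Let $T=A\cup S$. The families $h_j^T$ and $(I-P_A)\xi_j$, $j\in S\setminus A$, are biorthogonal bases of $\mathcal H_T\ominus\mathcal H_A$. By (A.2), $\Lambda(A)$ is the trace on this space of the bilinear form $(\cdot,\cdot)_*$ associated with $|\cdot|_*$. Moreover, $(I-P_A)\xi_j$ is a multiple of $\nu_{j|A}$ of norm at most $2$. Proposition 12 and (D.1) therefore give
$$\Lambda(A)=\sum_{j\in S\setminus A}\big(h_j^T,(I-P_A)\xi_j\big)_*\le Cs\eta\,a.\tag{D.3}$$

*The score finds a comparable variable.* Let $g$ be simple with $\|g\|_k=1$, and put
$$u=(I-P_A)g=\sum_{i\notin A}v_i(g)(I-P_A)\xi_i.$$
By (C.2), $|u|_*\le2a\|v(g)\|_1\le C\sqrt s\,a$. Consequently
$$\|u\|^2=\langle u,g\rangle=\langle u,g\rangle_k-b_k(u,g)\le C\|u\|+C\sqrt s\,a,$$
so that $\|u\|\le C(1+\sqrt s\,a)$.

Fix $j\notin A$ and write $f=\xi_{j|A}$. Since $f\perp_n\mathcal H_A$, (E1) gives $\|P_Af\|\le C\eta$ and $\|f\|=1+O(\eta)$. As $(I-P_A)f$ is a positive multiple of $\nu_{j|A}$, it follows that $\|f-\nu_{j|A}\|\le C\eta$. Applying (E1) again,
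$$\langle f,g\rangle_{k,n}=\langle\nu_{j|A},g\rangle_k+O(\eta),\qquad\langle f,g\rangle_n=\langle f,u\rangle_n=\langle\nu_{j|A},g\rangle+O(\eta\|u\|).$$
Thus Lemma 11 applies with $h=\nu_{j|A}$ and $\alpha=C\eta+C\sqrt s\,\eta\,a$. Because $\sqrt s\,\eta\le C_0^{-1/2}$, the second term can be absorbed. The chosen variable $\hat\jmath$ therefore satisfies
$$|\nu_{\hat\jmath|A}|_*\ge ca-C\eta.\tag{D.4}$$

*Conclusion.* We finish with the usual recursion for greedy approximation [2]. If $\Lambda(A)>C's\eta^2$ with $C'$ large, then (A.3), (D.3) and (D.4) give
$$\Lambda(A)-\Lambda(A\cup\{\hat\jmath\})\ge\frac{\Lambda(A)^2}{Cs^2\eta^2}.$$
So $1/\Lambda$ increases by at least $1/(Cs^2\eta^2)$ at every step until $\Lambda\le C's\eta^2$. Since $\Lambda$ never increases, it is at most $Cs\eta^2$ after $s$ steps. □

### D.4. Proof of Theorem 1

Put $\epsilon=s\tau$, so that $\epsilon^2=s\eta^2=s^2L/n$. Propositions 9 and 12 give $|\hat A|\le9s$. Lemma 6 and Proposition 13 give $\ell(\hat A)\le C\epsilon^2$.

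Define a law $\tilde P$ for $(X,Z)$ by taking the fitted QDA model on $(X^{\hat A},Z)$ and the overall population Gaussian regression for the other variables. Its posterior probabilities are $\hat\pi_k$. By (E1), the fitted variance matrices have relative error $O(\eta)$ in operator norm, and the fitted means have Mahalanobis error $O(\eta)$. The chain rule for the Kullback–Leibler divergence gives
$$\mathcal K\le\mathrm{KL}(P,\tilde P)\le\ell(\hat A)+C(|\hat A|+1)\eta^2\le C\epsilon^2.$$
By Pinsker's inequality,
$$\mathcal E\le\mathbb E_X\sum_k|\pi_k-\hat\pi_k|\le\sqrt{2\mathcal K}.\tag{D.5}$$

For the last assertion, let $q_k(x)$ and $\tilde q_k(x)$ be the joint densities of $(X,Z)$ at $(x,k)$ under $P$ and $\tilde P$. The class laws satisfy $\mathrm{KL}(P_k,\tilde P_k)\le C\epsilon^2$, and this bound is small. In coordinates where $P_k=\mathcal N(0,I)$, the mean and variance matrix of $\tilde P_k$ are thus within $C\epsilon$ of $0$ and $I$, in Euclidean and Frobenius norm. Hence $\ln(q_k/\tilde q_k)$ is a quadratic polynomial with $L^2$ norm at most $C\epsilon$ under both class laws.

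Such polynomials have exponential tails. For $t=C\epsilon\ln(1/\epsilon)\le1$, the set $N_k=\{|\ln(q_k/\tilde q_k)|>t\}$ therefore has probability at most $\epsilon^2$ under both laws.

Now $\mathcal E=\int(q_{k^\star}-q_{\hat k})$, where $k^\star(x)$ and $\hat k(x)$ maximize $q_k(x)$ and $\tilde q_k(x)$. Split the integral into three parts.

- The points of $N_{k^\star}$ contribute at most $\epsilon^2$.
- At points of $N_{\hat k}\setminus N_{k^\star}$ we have $q_{k^\star}\le e^t\tilde q_{\hat k}$, so they contribute at most $e\epsilon^2$.
- Elsewhere $q_{k^\star}\le e^{2t}q_{\hat k}$. The integrand is then at most $2t\,q_{k^\star}$, and it vanishes unless $\ln(\pi_{(1)}/\pi_{(2)})\le2t$. These points contribute at most $4mt^2$.

Adding the three parts completes the proof. □

### D.5. Proof of Corollary 2

With probability at least $1-Qe^{-L}$, the event of Lemma 7 holds for every run $s''\ge s$. By Lemma 8 at level $s''$, the value $s'=s$ passes (2) when $C_5$ is large. The selected value thus satisfies $\hat s\le s$. If $\hat s<s$, then (2) with $s''=s$ and Lemma 8 give
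$$\ell(\hat A_{\hat s})\le\ell(\hat A_s)+F(\hat A_{\hat s}\cup\hat A_s)-F(\hat A_{\hat s})\le Cs^2L/n.$$
The risk bounds in Section D.4 use only this inequality, the size bound $9s$ and (E1). □

### D.6. Proof of Theorem 3

Suppose $j\in S\setminus A_0$. The function $h_j$ spans $\mathcal H_{T_0}\ominus\mathcal H_{T_0\setminus\{j\}}$, and $1=\langle h_j,\xi_j\rangle\le2\|h_j\|$. Since $\Lambda(T_0)=0$, Lemma 6 and Proposition 12 give
$$2\delta\le2\ell(T_0\setminus\{j\})\le\Lambda(T_0\setminus\{j\})=\frac{|h_j|_*^2}{\|h_j\|^2}\le C\eta^2.$$
This contradicts the gap condition, so $S\subseteq A_0$.

It follows that $F(A_0)-F(A_0\setminus\{j\})$ is zero for $j\in A_0\setminus S$ and at least $\delta$ for $j\in S$. By Lemma 8 with $d=1$, its empirical version is at most $C\eta^2$ in the first case and at least $c\delta-C\eta^2$ in the second. Choosing $C_4$ large, and then the constant in the gap condition large, gives $\hat S=S$.

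Finally, (E1) preserves the Schur complements of the matrices $\Sigma_{S\cup\{j\}}$ within factors $1\pm C\eta$ in the semidefinite order. Each $\varrho_{ij}$ is therefore estimated within $C\eta$. Under the stated condition, the links of Step 7 are exactly the nonzero entries of $\beta$. □

## Appendix E. Proofs of the lower bounds

**Proof of Theorem 4.** We use a hypercube argument of Assouad type. Let $d=\lfloor s/2\rfloor$, and let $u,w$ be the first two blocks of $d$ coordinates of $x$. Draw $H$ uniformly from $\{-\theta,\theta\}^{d\times d}$, where $\theta=c_0/\sqrt n$ and $c_0\le1/2$. Then $\|H\|_F=\theta d\le1/4$.

Put $Y_H(x)=u'Hw$. Give the two balanced classes the densities $e^{\pm Y_H}/z_H$ with respect to $\mathcal N(0,I_Q)$, where $z_H=|I-HH'|^{-1/2}\le2$. These models belong to $\mathcal P(s,\rho,1)$ and share the same set $S$.

Let $\mathbb E_0$ denote integration in $x$ under $\mathcal N(0,I_Q)$. A classifier $\hat y(x)\in\{-1,1\}$ has
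$$\mathcal E=z_H^{-1}\mathbb E_0\big[|\sinh Y_H|\,\mathbb I_{\hat y\ne\operatorname{sign}Y_H}\big]\ge\tfrac14\mathbb E_0\big[|Y_H|-\hat yY_H\big].$$
Conditioning on $u$ and using Jensen's inequality gives $\mathbb E_0|Y_H|\ge(2/\pi)\theta d$.

Let $\bar H$ be the posterior mean of $H$ given the training sample. Changing one sign of $H$ changes the law of one observation by at most $C\theta^2$ in Kullback–Leibler divergence. It thus changes the law of the sample by at most $Cc_0$ in total variation. Consequently $\mathbb E\bar H_{ij}^2\le\theta\,\mathbb E|\bar H_{ij}|\le Cc_0\theta^2$, and
$$\mathbb E\,\mathbb E_0[\hat yY_H]=\mathbb E\,\mathbb E_0[\hat yY_{\bar H}]\le\mathbb E\|\bar H\|_F\le\sqrt{Cc_0}\,\theta d.$$
For small $c_0$, the average of $\mathcal E$ is at least $c\theta d\ge cs/\sqrt n$. The bound on $\mathcal K$ follows from (D.5) and Jensen's inequality. □

**Proof of Theorem 5.** We use the following result [3], in the form stated in [1]. For every constant $\gamma$, given a family of subsets of a finite set and an integer $s$, it is NP-hard to distinguish between these two cases:

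- some $s$ of the subsets partition the ground set;
- every cover uses more than $\gamma s$ subsets.

Let $N$ be the $q\times Q$ incidence matrix. Adding empty subsets, we may assume $q\le Q$. Let $n$ be a polynomial bound on the number of observations used by the algorithm, and put $\omega=1/(100ns)$. Run the algorithm on simulated data from the balanced classes
$$\mathcal N(\pm N'\mathbf 1,\Sigma_0),\qquad\Sigma_0=N'N+\omega^2I.$$
Accept if its output is a cover of size at most $\gamma s$. In the second case we never accept.

In the first case, let $S$ index a partition, so that $N\mathbf 1_S=\mathbf 1$. The model with means $\pm\Sigma_0\mathbf 1_S=\pm(N'\mathbf 1+\omega^2\mathbf 1_S)$ and variance $\Sigma_0$ has relevant set $S$. Its Kullback–Leibler divergence from the simulated model is at most $\omega^2s/2$ per observation. The two sample laws are therefore within $1/100$ in total variation.

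In this model, put $\Delta=\mathbf 1_S'\Sigma_0\mathbf 1_S\le q+1$. Then $F(A)=\frac12\ln(1+\Delta_A)$, where
$$\Delta_A=\Delta-\min_{\operatorname{supp}v\subseteq A}(\mathbf 1_S-v)'\Sigma_0(\mathbf 1_S-v).$$
If $A$ is not a cover, some coordinate of $N(\mathbf 1_S-v)$ equals $1$ for every such $v$. Hence $\Delta_A\le\Delta-1$, and
$$\ell(A)\ge\tfrac12\ln(1+1/\Delta)\ge\frac1{2Q+4}.$$
We therefore accept with probability at least $2/3-1/100$. The polynomially many bits read by the algorithm can be simulated in polynomial time with a further error of at most $1/100$. This places an NP-hard problem in RP. □
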